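# Selecting among many covariates in semiparametric factor models: persistence replaces dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a panel of $N$ names and $T$ dates, each name loads on latent and observable factors through its own unknown function of $q$ time-varying covariates. We ask which covariates matter when $q$ is large, without assuming additive, sparse or homogeneous loadings. Serial persistence of the covariates removes the curse of dimensionality from this problem. Given the law of the covariates, the autocovariances of all $q$ marginal effects can be estimated at the rate $\sqrt{\ln q/(NT)}$, without estimating any loading or factor. Under reversible dynamics, they vanish only for irrelevant covariates. For Gaussian covariates with autocorrelation $\rho$, we find the minimax selection threshold, with its exact constant when $\rho$ is fixed. The dimension enters it only through $\min(q,\rho^{-2})$. When $\rho=0$ and $q$ is a power of $NT$, no procedure detects all effects of a small constant size. We also recover index structures from a sample size nearly linear in $q$, and give a rank-based rule for independent covariates with unknown laws.

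*Keywords:* latent factors; functional loadings; variable selection; curse of dimensionality; minimax rates

*JEL classification:* C14, C33, C38, C55, G12

## 1. Introduction

Conditional factor models let the risk exposures of a firm move with its characteristics. Dozens of characteristics are available, and a central empirical question is which of them drive the exposures. Fermanian and Thelot (hereafter FT) study a very flexible model of this kind, in which every name has its own nonparametric loading maps. Their error bounds contain the term $1/(Nh^{2q})$, where $h$ is a bandwidth, and their application stops at two covariates. They leave open how to identify the relevant covariates among many candidates.

Existing treatments of many covariates restrict the unknown maps. These are linear in Kelly et al. (2019) and Chen (2022), and additive in Connor et al. (2012) and Fan et al. (2016). Additivity also underlies the high-dimensional panel methods of Freyberger et al. (2020) and Ruecker et al. (2026). Beney and Filipović (2026) allow interactions, through loading maps that are common to all names and lie in a given kernel space. Their guarantees concern fit rather than selection.

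General nonparametric tools do not fill the gap. First, pooled regressions miss effects whose signs differ across names, a pattern that FT find in stock returns. Second, marginal screening (Fan and Lv, 2008), average derivatives (Härdle and Stoker, 1989) and average Hessians (Li, 1992) are blind to high-order interactions. Methods that do see them require sparsity and a search over subsets (Comminges and Dalalyan, 2012), or smoothing in $q$ dimensions (Samarov, 1993). Even for one index, broad classes of efficient algorithms can need an arbitrarily high power of $q$ independent observations (Damian et al., 2024). Third, the loadings multiply factors that are not observed.

We show that the serial dependence of the covariates, usually treated as a nuisance, overcomes the first two obstacles, while the cross-section deals with the third. Our main result (Theorem 4) concerns Gaussian AR(1) covariates with coefficient $\rho$, and marginal effects of smoothness $\beta$ and squared norm at most $L$. The smallest mean squared marginal effect that can be reliably detected is of order

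$$L\,\min\Big\{1,\ \frac{\ln \min(q,\rho^{-2})}{\ln (NT)}\Big\}^{\beta}. \tag{1.1}$$

For fixed $\rho\in(0,1)$, the leading constant is exactly one. In the simulation design of FT, $\rho=0.9$, so $q$ is replaced by $1.23$ however many covariates there are. The upper bounds extend to correlated and non-Gaussian covariates, several latent factors, and relevant sets that differ across names.

The idea that correlated inputs reveal relevant variables comes from Bshouty et al. (2005), who learn one Boolean function from a random walk on the hypercube. Their gain is in computing time. Here the gain is also statistical, and it applies to functions that cannot themselves be learned. Our basic identity is an integration by parts, in the tradition of Härdle and Stoker (1989) and Janzamin et al. (2014). Its Gaussian case is Price's (1958) theorem, and our statistic is then a block of Li's (1992) Hessian matrix for the product of two consecutive outcomes. Modelling the covariates rather than the outcome follows Candès et al. (2018). To our knowledge, the threshold (1.1) and the selection guarantees for latent factor panels are new.

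Section 2 states the model and the selection problem. Section 3 defines the estimators, Section 4 gives their properties, and Section 5 concludes. All proofs are in the appendices.

## 2. Model specification

We observe $X_{it}\in\mathbb R$ and $Z_{it}\in\mathbb R^q$ for names $i\in\{1,\dots,N\}$ and dates $t\in\{0,\dots,T\}$. The model of FT is

$$X_{it}=B_i(Z_{it})^\top F_t+C_i(Z_{it})^\top G_t+\varepsilon_{it}=\Lambda_i(Z_{it})^\top H_t+\varepsilon_{it}. \tag{2.1}$$

The vector $H_t\in\mathbb R^d$ stacks the latent factors $F_t$ and the observable factors $G_t$, and $\Lambda_i$ stacks the loading maps. The integer $d$ is fixed and need not be known. All probabilities are conditional on the factor path and on any other shocks common to the names. We write $m_{it}(z):=\Lambda_i(z)^\top H_t$.

Selection is carried out for a group of names $\mathcal I$, with sample size $n:=|\mathcal I|T$. The leading cases are the whole panel and a single name. Let $\partial_v$ be the derivative in the direction $v\in\mathbb R^q$, and let $e_1,\dots,e_q$ be the canonical basis.

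**Definition 1.** *The relevance of a direction $v$ is*

$$D(v):=\frac1{|\mathcal I|}\sum_{i\in\mathcal I}\mathbb E\|\partial_v\Lambda_i(Z_{i0})\|^2 .$$

*Covariate $j$ is irrelevant if no $\Lambda_i$, $i\in\mathcal I$, depends on $z_j$. A set $\widehat{\mathcal S}\subset\{1,\dots,q\}$ is $\kappa$-correct if it contains every $j$ with $D(e_j)\geqslant\kappa$ and no irrelevant covariate. The index space $\mathcal V$ is the orthogonal complement of $\{v: D(v)=0\}$.*

Any number of covariates may have a small positive relevance, so no sparsity is imposed.

Throughout, $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ the Frobenius norm, and $\|\cdot\|_\nu$ the $L^\nu$ norm. We set $\operatorname{sym}A:=(A+A^\top)/2$. Positive constants $c,C$ may change from line to line. They never depend on $(N,T,q,\mathcal I)$.

## 3. Estimation strategy

Let $f_{it}(z,z')$ be the density of the pair $W_{it}:=(Z_{i,t-1},Z_{it})$, taken as known until Section 3.3. Define the $q\times q$ matrix

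$$S_{it}:=\frac{\nabla_z\nabla_{z'}^\top f_{it}}{f_{it}}(W_{it}).$$

If $W_{it}\sim\mathcal N(\mu,\Omega^{-1})$, then $S_{it}=U_1U_2^\top-\Omega_{12}$, where $U_1,U_2$ are the two halves of $\Omega(W_{it}-\mu)$. Two integrations by parts (Lemma 1) give

$$\mathbb E[X_{i,t-1}X_{it}S_{it}]=\mathbb E\big[\nabla m_{i,t-1}(Z_{i,t-1})\nabla m_{it}(Z_{it})^\top\big]. \tag{3.1}$$

The left side is an ordinary moment. The right side is quadratic in the marginal effects, so their signs need not agree across names.

For example, take $\Lambda_i(z)=\pm z_1z_2z_3$ with independent standard Gaussian AR(1) covariates. All average gradients and Hessians vanish, but the $(1,1)$ entry of (3.1) is $\rho^2H_{t-1}H_t$. The factor $H_{t-1}H_t$ is latent and changes sign over time, which calls for a first stage.

### 3.1. First stage estimators: the date weights

Split the names into two halves by the parity of $i$, and let $\mathcal J_i$ be the half that does not contain $i$. Set

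$$\widetilde w_{it}:=\frac1{|\mathcal J_i|}\sum_{k\in\mathcal J_i}X_{k,t-1}X_{kt},\qquad w_{it}:=\mathbb E[\widetilde w_{it}].$$

The weight $\widehat w_{it}$ is $\widetilde w_{it}$ clipped to $[-\bar w,\bar w]$, for a constant $\bar w\geqslant\sup_{i,t}|w_{it}|$.

### 3.2. Second stage estimators: the relevance matrix

Let $Y_{it}:=\widehat w_{it}X_{i,t-1}X_{it}\operatorname{sym}S_{it}$ and $[y]:=y\,\mathbf 1(|y|\leqslant n^{1/4})$. Sums over $(i,t)$ run over $\mathcal I\times\{1,\dots,T\}$. Our estimators are

$$\widehat\theta_j:=\frac1n\sum_{i,t}\big[e_j^\top Y_{it}e_j\big],\qquad \widehat\Theta:=\frac1n\sum_{i,t}Y_{it}\,\mathbf 1\big(\|Y_{it}\|_F\leqslant q(n/q)^{1/4}\big).$$

They respectively target the diagonal and the whole of

$$\Theta:=\frac1n\sum_{i,t}\widehat w_{it}\operatorname{sym}\mathbb E\big[\nabla m_{i,t-1}(Z_{i,t-1})\nabla m_{it}(Z_{it})^\top\big].$$

Whatever the weights, $\Theta_{jj}=0$ when $j$ is irrelevant. We select $\widehat{\mathcal S}:=\{j:\widehat\theta_j>\lambda_n\}$ for a threshold $\lambda_n$. Given the diagonals of the $S_{it}$, this takes $O(NTq)$ operations and no bandwidth.

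### 3.3. Extension to unknown covariate laws

One option is to replace $S_{it}$ by a function $\widehat S_{it}$ of $W_{it}$ fitted on the names in $\mathcal J_i$. When the $q$ covariate processes are mutually independent, no fit is needed. Let $y_{it}:=[\widehat w_{it}X_{i,t-1}X_{it}]$, with sample mean $\bar y$, and set

$$\widehat\tau_j:=\sup_{a,b\in\mathbb R}\Big|\frac1n\sum_{i,t}(y_{it}-\bar y)\,\mathbf 1(Z_{i,t-1,j}\leqslant a,\ Z_{itj}\leqslant b)\Big|.$$

This is a marked empirical process statistic as in Stute (1997). It uses covariate $j$ only through its ranks, and ignores the other covariates.

## 4. Asymptotic results

### 4.1. Technical assumptions

**Assumption 1.** *The processes $(Z_{it},\varepsilon_{it})_t$ are independent across $i$. Each is $\alpha$-mixing with $\alpha(\ell)\leqslant e^{-c\ell}$. Moreover, $\mathbb E[\varepsilon_{i,t-1}|W_{it}]=\mathbb E[\varepsilon_{it}|W_{it}]=0$, and $\mathbb E[\varepsilon_{i,t-1}\varepsilon_{it}|W_{it}]$ is nonrandom. The quantities $\|H_t\|$, $\|\Lambda_i(Z_{it})\|_8$ and $\|\varepsilon_{it}\|_8$ are at most $C$.*

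The errors may be serially correlated, and their variances may depend on the covariates.

**Assumption 2.** *Each $\Lambda_i$ is continuously differentiable, with $\mathbb E\|\nabla\Lambda_i(Z_{it})\|^2<\infty$. Each $f_{it}$ is positive and twice continuously differentiable on $\mathbb R^{2q}$, with $\mathbb E\|\nabla\ln f_{it}(W_{it})\|^4<\infty$. For all unit vectors $u,v$, we have $\|u^\top S_{it}v\|_{12}\leqslant C$.*

**Assumption 3.** *Each $(Z_{it})_t$ is a stationary reversible Markov process observed at integer times, with marginal law $\pi_i$. Its one-period transition operator is $e^{-\mathcal A_i}$, where $\mathcal A_i$ is self-adjoint and nonnegative on $L^2(\pi_i)$. For a constant $\delta>0$, every continuously differentiable $g$ with $g,\nabla g\in L^2(\pi_i)$ satisfies $\|\mathcal A_i^{1/2}g\|_2^2\leqslant\delta\,\mathbb E\|\nabla g(Z_{i0})\|^2$.*

This is the persistence condition, and $\delta$ measures how fast the covariates move. It holds for stationary Langevin diffusions with generator $\delta(\Delta+\nabla\ln\pi_i\cdot\nabla)$, whatever the dependence between coordinates under $\pi_i$.

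As another example, take a Gaussian VAR(1) with variance $\Sigma_0$ and a symmetric lag-one autocovariance $\Sigma_1$. Let the spectra of $\Sigma_0$ and $\Sigma_0^{-1}\Sigma_1$ lie in fixed compact subsets of $(0,\infty)$ and $(0,1)$. Then all our conditions on the covariates in Assumptions 1–3 and Theorem 1 hold uniformly in $q$. For standardized independent AR(1) coordinates, $\delta=\ln(1/\rho)$.

**Assumption 4.** *The matrices $A_i:=T^{-1}\sum_{t=1}^Tw_{it}H_{t-1}H_t^\top$ satisfy $\operatorname{sym}A_i\succeq cI_d$.*

**Remark 1.** Suppose Assumption 3 holds and the errors are uncorrelated at lag one. Then $w_{it}=H_{t-1}^\top MH_t$, where the symmetric matrix $M$ averages $\mathbb E[\Lambda_k(Z_{k0})\Lambda_k(Z_{k1})^\top]$ over $\mathcal J_i$. Assume $M\succeq cI_d$, a pervasiveness condition that allows loadings with mean zero.

If $d=1$, Assumption 4 then only requires $T^{-1}\sum_tH_{t-1}^2H_t^2\geqslant c$, and two dates suffice. For general $d$, let the factor path come from a stationary ergodic process with $\Sigma_H:=\mathbb E[H_tH_t^\top]\succ0$. Suppose no function of $H_t$ has a negative lag-one autocovariance, as for i.i.d. factors or functions of a reversible continuous-time Markov process. With $\phi(h):=(v^\top h)M^{1/2}h$, almost surely as $T\to\infty$,

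$$v^\top A_iv=\mathbb E[\phi(H_0)^\top\phi(H_1)]+o(1)\geqslant v^\top\Sigma_HM\Sigma_Hv+o(1),$$

so Assumption 4 holds for large $T$.

### 4.2. Consistency

The first result requires neither stationarity nor persistence.

**Theorem 1 (Estimation of the relevance matrix).** *Let Assumptions 1 and 2 hold, and let $n\geqslant2$.*

*(a) There is a constant $C_0$ such that, for $1\leqslant x\leqslant n^{1/3}$,*

$$\mathbb P\Big(\max_{j\leqslant q}|\widehat\theta_j-\Theta_{jj}|>C_0\sqrt{x/n}\Big)\leqslant4qe^{-x}.$$

*(b) If also $q\leqslant n$ and the $\beta$-mixing coefficients of each $(Z_{it},\varepsilon_{it})_t$ are at most $Cqe^{-c\ell}$, then $\|\widehat\Theta-\Theta\|=O_P(\sqrt{q/n}\,\ln^2n)$.*

The second result shows that $\Theta$ misses no relevant direction. Define

$$\gamma(v):=\frac1{|\mathcal I|}\sum_{i\in\mathcal I}\mathbb E\big[\partial_v\Lambda_i(Z_{i0})^\top\partial_v\Lambda_i(Z_{i1})\big].$$

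For twice continuously differentiable loadings, consider the condition

$$\frac1{|\mathcal I|}\sum_{i\in\mathcal I}\mathbb E\|\nabla\partial_v\Lambda_i(Z_{i0})\|_F^2\leqslant L. \tag{4.1}$$

It holds for all unit $v$, with $L$ free of $q$, if the Hessians are bounded in operator norm.

**Theorem 2 (Identification of the relevant directions).** *Let Assumptions 1–4 hold.*

*(a) We have $\gamma(v)\geqslant0$, with equality if and only if $D(v)=0$.*

*(b) If $D(v)>0$ and (4.1) holds, then $\gamma(v)\geqslant D(v)\exp\{-\delta L/D(v)\}$.*

*(c) With probability tending to one as $N\to\infty$, we have $c\gamma(v)\leqslant v^\top\Theta v\leqslant C\gamma(v)$ for all $v$ and all groups.*

**Corollary 3 (Selection and dimension reduction).** *Let Assumptions 1–4 hold, with $N,n\to\infty$ and $x_n:=2\ln(NTq)=n^{o(1)}$. Take $\lambda_n=C_0\sqrt{x_n/n}$.*

*(a) With probability tending to one, $\widehat{\mathcal S}$ contains no irrelevant covariate and every $j$ with $\gamma(e_j)\geqslant C\lambda_n$.*

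*(b) Suppose (4.1) holds for $e_1,\dots,e_q$, and fix $\eta>0$. With probability tending to one, $\widehat{\mathcal S}$ is $\kappa$-correct for $\kappa=(2+\eta)\delta L/\ln n$. When $n=T$, (a) and (b) hold simultaneously for the $N$ single-name groups.*

*(c) Suppose the conditions of Theorem 1(b) hold and $q\ln^4n=o(n)$. Suppose every unit $v\in\mathcal V$ satisfies (4.1) and $D(v)\geqslant\kappa$, for a fixed $\kappa>0$. Let $\widehat\Pi$ project onto the eigenvectors of $\widehat\Theta$ with eigenvalues above $(q/n)^{1/4}\ln n$. Then $\widehat\Pi$ is within $O_P(\sqrt{q/n}\,\ln^2n)$ of the projector onto $\mathcal V$, in operator norm.*

Part (b) answers the question of FT. Suppose each name depends on its own $s$ covariates, with arbitrary interactions, and that each of them has relevance at least $(2+\eta)\delta L/\ln T$. Then all $N$ sets are recovered exactly. With probability tending to one, the factor and loading estimators of FT, computed on the selected covariates, equal their oracle versions in dimension $s$. Here $q$ may exceed every power of $NT$.

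### 4.3. The minimax threshold

Consider the following benchmark, with $\mathcal I$ the whole panel and $n=NT$:

$$X_{it}=B_i(Z_{it})F_t+\varepsilon_{it},\qquad Z_{it}=\rho Z_{i,t-1}+\sqrt{1-\rho^2}\,\nu_{it}. \tag{4.2}$$

The variables $Z_{i0}$, $\nu_{it}$ and $\varepsilon_{it}$ are independent and standard Gaussian. The factors $F_t\in\{-1,1\}$ are unknown. The known coefficient $\rho$ may depend on $n$ and lies in $[0,\bar\rho]$, with $\bar\rho<1$ fixed. We take $\bar w=4$.

Let $(h_\alpha)_{\alpha\in\mathbb N^q}$ be the orthonormal Hermite basis, and fix $\beta,L>0$. The class $\mathcal B$ consists of the continuously differentiable maps $B$ with a square-integrable gradient such that, under $\mathcal N(0,I_q)$,

$$|\mathbb E B|\geqslant1,\qquad\|B\|_8\leqslant2,\qquad\max_{j\leqslant q}\sum_\alpha|\alpha|^\beta\langle\partial_jB,h_\alpha\rangle^2\leqslant L .$$

For $\beta=1$, the last sum equals $\mathbb E\|\nabla\partial_jB\|^2$, as in (4.1). Define

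$$\mathcal R(\kappa):=\inf_{\widehat{\mathcal S}}\ \sup_{B_1,\dots,B_N\in\mathcal B,\ (F_t)}\mathbb P\big(\widehat{\mathcal S}\text{ is not }\kappa\text{-correct}\big),$$

where the infimum is over all procedures, whatever their computational cost. Let $\kappa_n$ be the quantity (1.1).

**Theorem 4 (Persistence replaces dimension).** *Let $N\to\infty$, with $T\geqslant1$ arbitrary, $q\geqslant(\ln n)^3$ and $\ln q=n^{o(1)}$. Fix $\eta\in(0,1)$.*

*(a) $\mathcal R((1+\eta)\kappa_n)\to0$, and a rule using $O(NTq)$ operations achieves this.*

*(b) $\liminf\mathcal R(c\kappa_n)\geqslant1/2$, for some $c>0$ depending only on $(\beta,L,\bar\rho)$.*

*(c) If $\rho\in(0,1)$ is fixed, then $\liminf\mathcal R((1-\eta)\kappa_n)\geqslant1/2$.*

*The lower bounds remain true when the factors are observed.*

If $\rho=0$ and $q\geqslant n^\epsilon$, then $\kappa_n$ is bounded away from zero, so no finite smoothness permits uniformly consistent selection. For every fixed $\rho>0$, however, $\kappa_n$ tends to zero and does not involve $q$. In that case the rule of Corollary 3 attains the exact constant without knowing $\beta$ or $L$.

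The logarithmic rate reflects a worst case over interactions of growing order. For the matrix $\Theta$ itself, the rates of Theorem 1 are optimal, the second up to logarithms.

**Proposition 5.** *In the setting of Theorem 4, fix $\rho\in(0,1)$ and let $q\geqslant n^\epsilon$ for some $\epsilon>0$. For large $n$, every estimator of the diagonal of $\Theta$ has maximal error at least $c\sqrt{\ln q/n}$, with probability at least $1/2$, for some loadings in $\mathcal B$. If $q\leqslant n$, the same holds for estimators of $\Theta$, with operator norm error $c\sqrt{q/n}$.*

**Remark 2.** The lower bounds use loadings in which a strong covariate interacts with many weak ones. We claim no statistical lower bound for exactly sparse loadings. There, the benefit of persistence is to avoid a search over subsets.

### 4.4. Unknown covariate laws

**Corollary 6.** *Let Assumptions 1 and 2 hold. Suppose that, with probability tending to one and conditionally on $\mathcal J_i$'s data, $\|u^\top\widehat S_{it}v\|_{12}\leqslant C$ and $\|u^\top(\widehat S_{it}-S_{it})u\|_2\leqslant\epsilon_n$ for all $i,t$ and unit $u,v$. Outside an event of vanishing probability, using $\widehat S_{it}$ adds at most $C\epsilon_n$ to both error bounds of Theorem 1.*

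*In particular, let all $W_{it}$ share an unknown Gaussian law, with covariance eigenvalues in $[c,C]$. If $q\to\infty$ and $q=o(NT)$, the sample mean and covariance give $\epsilon_n=C\sqrt{q/(NT)}$.*

By Theorem 2(b), any accuracy $\epsilon_n\leqslant n^{-c}$ preserves the order $1/\ln n$ of the selection threshold, once $\lambda_n$ is raised by $C\epsilon_n$.

The rank statistic requires neither densities nor differentiable loadings. Write $\widehat A_i:=T^{-1}\sum_t\widehat w_{it}H_{t-1}H_t^\top$. Holding $\widehat A_i$ fixed in the covariances, set

$$\tau_j:=\sup_{a,b}\Big|\frac1{|\mathcal I|}\sum_{i\in\mathcal I}\operatorname{Cov}\big(\Lambda_i(Z_{i0})^\top\widehat A_i\Lambda_i(Z_{i1}),\ \mathbf 1(Z_{i0j}\leqslant a,Z_{i1j}\leqslant b)\big)\Big|.$$

**Theorem 7 (Screening over two dates misses no covariate).** *Let Assumptions 1 and 4 hold, with $N,n\to\infty$ and $\ln q=n^{o(1)}$. Suppose the covariate process has the same law for all names, and that its coordinates are independent stationary Markov processes with transition operators of the form $e^{-\mathcal A}$, $\mathcal A$ self-adjoint and nonnegative. Suppose the law of each $(Z_{i0j},Z_{i1j})$ dominates the product of its marginals.*

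*(a) $\max_j|\widehat\tau_j-\tau_j|=O_P(\sqrt{\ln(nq)/n})$.*

*(b) With probability tending to one, for every $j$, $\tau_j=0$ if and only if $j$ is irrelevant up to null sets.*

*(c) In the setting of Theorem 4(c), the set $\{j:\widehat\tau_j>\ln(nq)/\sqrt n\}$ is $(1+\eta)\kappa_n$-correct with probability tending to one, uniformly over $\mathcal B$.*

The exact minimax constant is therefore attained without knowing $\rho$, even if each covariate is observed through an unknown increasing transformation.

## 5. Conclusion

With persistent covariates, the drivers of heterogeneous nonparametric loadings can be found one at a time, before any factor or loading is estimated. In the Gaussian benchmark, the difficulty of this task is governed by $\min(q,\rho^{-2})$.

The analysis has limits. It excludes feedback from lagged errors to the covariates, which arises for characteristics built from past returns. The power guarantees exclude common shocks in the covariates, although the control of false selections allows them. For mutually dependent covariates, their law must be known or estimable. We have not studied finite-sample performance.

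## References

Beney, C., Filipović, D., 2026. Kernel conditional factor models. arXiv:2612.39817.

Bshouty, N., Mossel, E., O'Donnell, R., Servedio, R., 2005. Learning DNF from random walks. Journal of Computer and System Sciences 71, 250–265.

Candès, E., Fan, Y., Janson, L., Lv, J., 2018. Panning for gold: 'model-X' knockoffs for high dimensional controlled variable selection. Journal of the Royal Statistical Society B 80, 551–577.

Chen, Q., 2022. A unified framework for estimation of high-dimensional conditional factor models. arXiv:2209.00391.

Comminges, L., Dalalyan, A., 2012. Tight conditions for consistency of variable selection in the context of high dimensionality. Annals of Statistics 40, 2667–2696.

Connor, G., Hagmann, M., Linton, O., 2012. Efficient semiparametric estimation of the Fama–French model and extensions. Econometrica 80, 713–754.

Damian, A., Pillaud-Vivien, L., Lee, J., Bruna, J., 2024. Computational-statistical gaps in Gaussian single-index models. Conference on Learning Theory.

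Fan, J., Liao, Y., Wang, W., 2016. Projected principal component analysis in factor models. Annals of Statistics 44, 219–254.

Fan, J., Lv, J., 2008. Sure independence screening for ultrahigh dimensional feature space. Journal of the Royal Statistical Society B 70, 849–911.

Fermanian, J.-D., Thelot, L. Semiparametric panel data models with observable and latent factors. Manuscript.

Freyberger, J., Neuhierl, A., Weber, M., 2020. Dissecting characteristics nonparametrically. Review of Financial Studies 33, 2326–2377.

Härdle, W., Stoker, T., 1989. Investigating smooth multiple regression by the method of average derivatives. Journal of the American Statistical Association 84, 986–995.

Janzamin, M., Sedghi, H., Anandkumar, A., 2014. Score function features for discriminative learning: matrix and tensor framework. arXiv:1412.2863.

Kelly, B., Pruitt, S., Su, Y., 2019. Characteristics are covariances: a unified model of risk and return. Journal of Financial Economics 134, 501–524.

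Li, K.-C., 1992. On principal Hessian directions for data visualization and dimension reduction. Journal of the American Statistical Association 87, 1025–1039.

Merlevède, F., Peligrad, M., Rio, E., 2009. Bernstein inequality and moderate deviations under strong mixing conditions, in: High Dimensional Probability V. IMS, pp. 273–292.

Price, R., 1958. A useful theorem for nonlinear devices having Gaussian inputs. IRE Transactions on Information Theory 4, 69–72.

Ruecker, M., Vogt, M., Linton, O., 2026. High-dimensional panel data models with interactive fixed effects: beyond the linear case. arXiv:2608.02055.

Samarov, A., 1993. Exploring regression structure using nonparametric functional estimation. Journal of the American Statistical Association 88, 836–847.

Stute, W., 1997. Nonparametric model checks for regression. Annals of Statistics 25, 613–641.

Tropp, J., 2012. User-friendly tail bounds for sums of random matrices. Foundations of Computational Mathematics 12, 389–434.

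## Appendix A. Proofs of consistency results

**Proof of Theorem 1.** Retain the names of $\mathcal I$ of one parity, and condition on all names of the other parity. The retained weights become constants bounded by $\bar w$. List the corresponding $Y_{it}$ name after name, and pad the list with zeros to length $n$.

Names are independent, and $Y_{it}$ involves two consecutive dates. At distance $\ell\geqslant2$, the mixing coefficients of the list therefore obey the assumed bounds at distance $\ell-1$. Since an $\alpha$-coefficient never exceeds $1/4$, the list is $\alpha$-mixing at a rate $e^{-c\ell}$. Hölder's inequality, with $1/8+1/8+1/12=1/3$, gives

$$\|u^\top Y_{it}v\|_3\leqslant C\quad\text{for all unit }u,v. \tag{A.1}$$

By Lemma 1, the conditional expectations of the sums of the two lists add up to $n\Theta$. It thus suffices to treat each list separately.

*(a)* Apply Lemma 2 to each diagonal entry of each list, and take a union bound.

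*(b)* Set $R:=(n/q)^{1/4}$. Let $Y$ be a term of the list and $\widetilde Y:=Y\mathbf 1(\|Y\|_F\leqslant qR)$. By (A.1) and Minkowski's inequality, $\mathbb E\|Y\|_F^3\leqslant Cq^3$. For a unit vector $u$, it follows that

$$|u^\top\mathbb E[Y-\widetilde Y]u|\leqslant C\,\mathbb P(\|Y\|_F>qR)^{2/3}\leqslant CR^{-2}=C\sqrt{q/n},$$

$$u^\top\mathbb E[\widetilde Y^2]u\leqslant\sum_j\mathbb E(u^\top Ye_j)^2\leqslant Cq .$$

Split the list into $b:=\lceil C\ln n\rceil$ arithmetic progressions of step $b$. The law of each progression is within total variation distance $Cnqe^{-c(b-1)}\leqslant n^{-2}$ of the product of its marginals.

For independent centered symmetric $q\times q$ matrices with $\|V_k\|\leqslant K$ and $\|\sum_k\mathbb EV_k^2\|\leqslant\sigma^2$, Tropp (2012, Theorem 1.4) gives

$$\mathbb P\Big(\Big\|\sum_kV_k\Big\|\geqslant y\Big)\leqslant2q\exp\Big(-\frac{y^2}{2\sigma^2+2Ky/3}\Big).$$

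Here $K=2qR$ and $\sigma^2\leqslant Cqn/b$. The centered sum over a progression thus has norm at most $C(\sqrt{qn}+qR\ln n)$, with probability $1-O(n^{-2})$. Summing over the progressions and dividing by $n$ yields the bound $C\{\sqrt{q/n}\ln n+(q/n)^{3/4}\ln^2n\}$. Since $q\leqslant n$, the claim follows. □

**Proof of Theorem 2.** Put $g_i:=\partial_v\Lambda_i$. Take the spectral measures of $\mathcal A_i$ at the $d$ components of $g_i$, add them, and average over $i\in\mathcal I$. This gives a positive measure $\mu$ on $[0,\infty)$ with

$$\int d\mu=D(v),\qquad\int e^{-\lambda}\,d\mu(\lambda)=\gamma(v),$$

which proves (a). Under (4.1), Assumption 3 gives $\int\lambda\,d\mu\leqslant\delta L$. Jensen's inequality for $\mu/D(v)$ then proves (b).

For (c), the matrix $\Gamma_i:=\mathbb E[g_i(Z_{i0})g_i(Z_{i1})^\top]$ is the Gram matrix of the components of $e^{-\mathcal A_i/2}g_i$. It is therefore symmetric and nonnegative definite. By stationarity,

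$$v^\top\Theta v=\frac1{|\mathcal I|}\sum_{i\in\mathcal I}\operatorname{tr}\big(\Gamma_i\operatorname{sym}\widehat A_i\big),\qquad\gamma(v)=\frac1{|\mathcal I|}\sum_{i\in\mathcal I}\operatorname{tr}\Gamma_i,$$

where $\widehat A_i=T^{-1}\sum_t\widehat w_{it}H_{t-1}H_t^\top$. Clipping does not increase the distance to $w_{it}$, so independence across names gives $\mathbb E|\widehat w_{it}-w_{it}|\leqslant CN^{-1/2}$. There are only two distinct matrices $\widehat A_i$. By Markov's inequality and Assumption 4,

$$cI_d\preceq\operatorname{sym}\widehat A_i\preceq CI_d\quad\text{for all }i, \tag{A.2}$$

with probability $1-O(N^{-1/2})$. This proves (c). Note that (A.2) uses only Assumptions 1 and 4. □

**Proof of Corollary 3.** Work on (A.2) and on the event $\max_j|\widehat\theta_j-\Theta_{jj}|\leqslant\lambda_n$. By Theorem 1(a), the latter fails with probability at most $4/N^2$, which allows a union bound over $N$ groups. An irrelevant $j$ has $\widehat\theta_j\leqslant\lambda_n$, while $c\gamma(e_j)>2\lambda_n$ implies $\widehat\theta_j>\lambda_n$. This proves (a).

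The map $D\mapsto De^{-\delta L/D}$ is increasing. Hence $D(e_j)\geqslant(2+\eta)\delta L/\ln n$ implies $\gamma(e_j)\geqslant cn^{-1/(2+\eta)}/\ln n$. This dominates $\lambda_n=n^{-1/2+o(1)}$, proving (b).

For (c), Theorem 2 shows that $\Theta$ is nonnegative definite with range $\mathcal V$. Its nonzero eigenvalues are at least $c\kappa e^{-\delta L/\kappa}$. The eigenvalue cutoff tends to zero and dominates the error bound of Theorem 1(b). Weyl's inequality and the Davis–Kahan theorem give the claim. □

**Lemma 1.** *Under Assumptions 1 and 2, identity (3.1) holds.*

*Proof.* Write $f:=f_{it}$, $\varphi(z):=m_{i,t-1}(z)$ and $\psi(z'):=m_{it}(z')$. Let $\partial'$ denote differentiation in $z'$. If an integrable function has a continuous and integrable partial derivative, that derivative integrates to zero.

Apply this to $\varphi\psi\,\partial_l'f$ in the variable $z_j$, and then to $(\partial_j\varphi)\psi f$ in the variable $z_l'$. All terms are integrable by Hölder's inequality. We obtain

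$$\int\varphi\psi\,\partial_j\partial_l'f=-\int(\partial_j\varphi)\psi\,\partial_l'f=\int(\partial_j\varphi)(\partial_l'\psi)f .$$

The same computation with $\varphi=\psi=1$ gives $\mathbb ES_{it}=0$. By Assumption 1, $\mathbb E[X_{i,t-1}X_{it}|W_{it}]$ equals $\varphi\psi$ plus a constant, and the result follows. □

**Lemma 2.** *Let $\zeta_1,\dots,\zeta_n$ be real random variables with $\|\zeta_k\|_3\leqslant C$ and $\alpha(\ell)\leqslant e^{-c\ell}$, where $n\geqslant2$. There is a constant $C'$ such that, for $1\leqslant x\leqslant n^{1/3}$,*

$$\mathbb P\Big(\Big|\frac1n\sum_k\big([\zeta_k]-\mathbb E\zeta_k\big)\Big|>C'\sqrt{x/n}\Big)\leqslant2e^{-x}.$$

*Proof.* Truncation changes each expectation by at most $n^{-1/2}\mathbb E|\zeta_k|^3$. For centered variables $V_k$ bounded by $K$ and mixing at this rate, Merlevède et al. (2009, Theorem 2) give

$$\mathbb P\Big(\Big|\sum_{k\leqslant n}V_k\Big|\geqslant y\Big)\leqslant2\exp\Big(-\frac{cy^2}{n\sigma^2+K^2+yK\ln^2n}\Big),$$

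where $\sigma^2:=\sup_k\{\operatorname{Var}V_k+2\sum_{l>k}|\operatorname{Cov}(V_k,V_l)|\}$.

Take for $V_k$ the centered version of $[\zeta_k]$, so that $K=2n^{1/4}$. Davydov's inequality bounds the covariances by $C\alpha(l-k)^{1/3}$, hence $\sigma^2\leqslant C$. For $y=C''\sqrt{nx}$ and $x\leqslant n^{1/3}$, the denominator is at most $C(1+C'')n$. A large $C''$ makes the exponent at least $x$ in absolute value. □

## Appendix B. Proofs of the minimax results

**Proof of Theorem 4(a).** Let $\varrho:=\max(\rho,q^{-1/2})$, so that $\varrho^{-2}=\min(q,\rho^{-2})$. Denote by $f_\rho$ the density of $W_{it}$ under (4.2). Use the rule of Corollary 3, with the $j$-th diagonal entry of $S_{it}$ replaced by

$$\widetilde S_{itj}:=\frac{\partial_j\partial_j'f_\varrho}{f_\rho}(W_{it})=\Big(\frac{f_\varrho}{f_\rho}\cdot\frac{\partial_j\partial_j'f_\varrho}{f_\varrho}\Big)(W_{it}).$$

This changes nothing when $\rho\geqslant q^{-1/2}$. All these weights can be computed in $O(NTq)$ operations.

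The second ratio is a quadratic polynomial in two coordinates, with bounded coefficients. If $\varrho\neq\rho$, both lie in $[0,q^{-1/2}]$, and $\mathbb E(f_\varrho/f_\rho)^{24}=\phi(\rho,\varrho)^q$. The bivariate Gaussian integral $\phi$ is smooth near the origin. It is at least one, and equals one on the diagonal. Hence $\phi\leqslant1+C(\varrho-\rho)^2\leqslant1+C/q$, and $\|\widetilde S_{itj}\|_{12}\leqslant C$.

Lemma 1 under $f_\varrho$, followed by Mehler's formula, gives

$$\mathbb E[X_{i,t-1}X_{it}\widetilde S_{itj}]=F_{t-1}F_t\sum_\alpha\varrho^{|\alpha|}\langle\partial_jB_i,h_\alpha\rangle^2 .$$

By the proof of Theorem 1(a), with probability tending to one, every $\widehat\theta_j$ is within $\lambda_n=n^{-1/2+o(1)}$ of

$$\theta_j:=\frac1N\sum_i\widehat A_i\sum_\alpha\varrho^{|\alpha|}\langle\partial_jB_i,h_\alpha\rangle^2 .$$

Mehler's formula also gives $1\leqslant\mathbb E[B_i(Z_{i0})B_i(Z_{i1})]\leqslant4$. Thus $A_i\in[1,4]$, and (A.2) holds uniformly over $\mathcal B$. An irrelevant $j$ has $\theta_j=0$ and is not selected.

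For any integer $k\geqslant1$, the squared Hermite coefficients of $\partial_jB_i$ with $|\alpha|\geqslant k$ sum to at most $Lk^{-\beta}$. Therefore

$$\theta_j\geqslant c\,\varrho^{k-1}\{D(e_j)-Lk^{-\beta}\}.$$

Choose $\epsilon>0$ with $(1-\epsilon)^{-\beta}\leqslant1+\eta/2$, and set $k:=1+\lfloor(1-\epsilon)\ln n/\ln\varrho^{-2}\rfloor$. Then $\varrho^{k-1}\geqslant n^{-(1-\epsilon)/2}$ and $Lk^{-\beta}\leqslant(1+\eta/2)\kappa_n$. Since $\kappa_n\geqslant c(\ln n)^{-\beta}$, for large $n$,

$$D(e_j)\geqslant(1+\eta)\kappa_n\quad\Longrightarrow\quad\theta_j\geqslant n^{-1/2+\epsilon/3}>2\lambda_n. \tag{B.1}$$

Every such $j$ is selected. □

The lower bounds share one construction. Let $q':=\lfloor q/2\rfloor$, let $k\geqslant1$, and set $m:=\lfloor q'/k\rfloor$. Choose disjoint sets $J_1,\dots,J_k$ of size $m$ among the last $q'$ coordinates, and define

$$g_\xi(z):=m^{-k/2}\sum_{j_1\in J_1,\dots,j_k\in J_k}\xi_{j_1\dots j_k}z_{j_1}\cdots z_{j_k}.$$

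Let $a>0$, and let $u$ be supported on the first $q'$ coordinates, with $\|u\|\leqslant1$. Draw

$$B_i(z):=1+a\big\{\cos(u^\top z)\,g_{\xi_i}(z)+\sin(u^\top z)\,g_{\xi_i'}(z)\big\}, \tag{B.2}$$

where all entries of all $\xi_i,\xi_i'$ are independent standard Gaussian. Fix $F_t=1$, and let $\mathbb Q_u$ be the resulting marginal law of the data.

**Lemma 3.** *Suppose $m\geqslant k$ and $(m/7)^k\geqslant n\to\infty$.*

*(i) The Kullback–Leibler divergence satisfies*

$$\mathrm{KL}(\mathbb Q_u,\mathbb Q_0)\leqslant3na^4\|u\|^4\sum_{\ell=1}^T(\rho^{2\ell}+2/m)^k .$$

*(ii) Let $\zeta$ be Poisson with mean one. With prior probability tending to one, for all $i$ and $j$,*

$$\mathbb EB_i=1,\qquad\|B_i\|_8\leqslant1+Ca,\qquad\sum_\alpha|\alpha|^\beta\langle\partial_jB_i,h_\alpha\rangle^2\leqslant(1+o(1))\,a^2\,\mathbb E(k+\zeta)^\beta .$$

*(iii) On the same event, for $v$ supported on the first $q'$ coordinates,*

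$$D(v)=(1+o(1))\,a^2(u^\top v)^2,\qquad\gamma(v)=(1+o(1))\,a^2\rho^ke^{-(1-\rho)\|u\|^2}(u^\top v)^2 .$$

*Proof.* (i) The covariates have the same law under $\mathbb Q_u$ and $\mathbb Q_0$. Given them, the vectors $(X_{it})_t$ are independent and Gaussian, with mean one and covariance

$$V_u:=I+a^2\big(\cos\{u^\top(Z_{is}-Z_{it})\}\,K(Z_{is},Z_{it})\big)_{s,t},\qquad K(z,z'):=\prod_{l=1}^k\frac1m\sum_{j\in J_l}z_jz_j'.$$

Put $\Delta:=V_u-V_0$, whose diagonal is zero. Both covariances are at least $I$. The conditional divergence is at most its symmetrized version, which is

$$\tfrac12\operatorname{tr}(V_0^{-1}\Delta V_u^{-1}\Delta)\leqslant\tfrac12\|\Delta\|_F^2.$$

The cosine and $K$ involve disjoint coordinates, so they are independent. At lag $\ell=|t-s|$, the inequality $1-\cos y\leqslant y^2/2$ gives

$$\mathbb E\big(1-\cos\{u^\top(Z_{is}-Z_{it})\}\big)^2\leqslant3\|u\|^4 .$$

Each of the $k$ independent factors of $K$ has mean $\rho^\ell$ and variance at most $2/m$. Hence $\mathbb EK^2\leqslant(\rho^{2\ell}+2/m)^k$. There are at most $2T$ ordered pairs of dates at each lag, and summing over the names proves (i).

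(ii) We have $\|g_\xi\|_2=m^{-k/2}\|\xi\|$. Gaussian hypercontractivity gives $\|g_\xi\|_8\leqslant7^{k/2}\|g_\xi\|_2$. Both norms are therefore $n^{-1/2}$-Lipschitz functions of $\xi$. Moreover, $\mathbb E\|g_\xi\|_2^2=1$ and

$$\mathbb E\|g_\xi\|_8^8=105\,\{(1+2/m)(1+4/m)(1+6/m)\}^k\leqslant105e^{12}.$$

By Gaussian concentration and a union bound, with probability tending to one, all $2N$ polynomials satisfy $\|g\|_2=1+o(1)$ and $\|g\|_8\leqslant C$. They have mean zero, which gives the first two claims.

The squared norm of the degree-$l$ Hermite component of $\exp(\mathrm i\,u^\top z)$ is $e^{-\|u\|^2}\|u\|^{2l}/l!$. The even degrees belong to the cosine and the odd degrees to the sine. Each $\partial_jB_i$ has the form $a\{\cos(u^\top z)P_1+\sin(u^\top z)P_2\}$. Here $P_1,P_2$ are homogeneous multilinear polynomials in the last $q'$ coordinates, of degree $k$ or $k-1$ and of norm at most $1+o(1)$. Since $\|u\|\leqslant1$, the third claim follows.

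(iii) For such $v$,

$$\partial_vB_i=a(u^\top v)\{\cos(u^\top z)g_{\xi_i'}-\sin(u^\top z)g_{\xi_i}\}.$$

Cross terms vanish by parity, which gives $D(v)$. Next, $\mathbb E[g_\xi(Z_{i0})g_\xi(Z_{i1})]=\rho^k\|g_\xi\|_2^2$. The expected lag-one products of the cosine and of the sine are nonnegative. They sum to $\mathbb E\cos\{u^\top(Z_{i1}-Z_{i0})\}=e^{-(1-\rho)\|u\|^2}$, which gives $\gamma(v)$. □

**Proof of Theorem 4(b) and (c).** Covariate 1 is irrelevant under $\mathbb Q_0$, while $D(e_1)=(1+o(1))a^2$ under $\mathbb Q_{e_1}$. Suppose both priors put mass $1-o(1)$ on $\mathcal B^N$, and that $\mathrm{KL}(\mathbb Q_{e_1},\mathbb Q_0)\to0$. By Pinsker's inequality, the two error probabilities of the test $\mathbf 1(1\in\widehat{\mathcal S})$ sum to at least $1-o(1)$. Hence $\liminf\mathcal R(\kappa)\geqslant1/2$ whenever $\limsup\kappa/a^2<1$. It remains to choose $k$ and $a$.

*(c)* For a small $\epsilon>0$, take $k:=\lceil(1+\epsilon)\ln n/\ln\rho^{-2}\rceil$ and $a^2:=(1-\epsilon)Lk^{-\beta}$. Since $q\geqslant(\ln n)^3$, we have $k/m\to0$, and Lemma 3 applies. As $a\to0$ and $\mathbb E(k+\zeta)^\beta\sim k^\beta$, both priors concentrate on $\mathcal B^N$. Separating the first lag from the others,

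$$\mathrm{KL}\leqslant C\{n(\rho^2+2/m)^k+n^2(\rho^4+2/m)^k\}\leqslant C(n^{-\epsilon}+n^{-2\epsilon}).$$

Finally, $a^2/\kappa_n\to(1-\epsilon)(1+\epsilon)^{-\beta}$, which exceeds $1-\eta$ for small $\epsilon$.

*(b)* For large $q$, we have $\rho^2+q^{-1/2}\leqslant\min\{2\varrho,(1+\bar\rho^2)/2\}$. This is at most $\varrho^{2c_0}$ for some $c_0\in(0,1/4]$ depending only on $\bar\rho$, as one sees by treating $\varrho\leqslant1/4$ and $\varrho>1/4$ separately.

Take $k:=\lceil3\ln n/(c_0\ln\varrho^{-2})\rceil$. Then $k\leqslant C\ln n\leqslant Cq^{1/3}$, so eventually $m\geqslant\max(k,7\sqrt q)$ and $(m/7)^k\geqslant q^{k/2}\geqslant n$. Take $a^2:=c_1k^{-\beta}$, with $c_1$ small enough for Lemma 3(ii) to place the loadings in $\mathcal B$. Then $\mathrm{KL}\leqslant Cn^2\varrho^{2c_0k}\leqslant C/n$, and $a^2\geqslant c\kappa_n$. □

**Proof of Proposition 5.** Fix an integer $k>1/\epsilon$ and a small constant $a$. Lemma 3 applies, and the priors concentrate on $\mathcal B^N$. Since $T(2/m)^k\leqslant1$, it gives $\mathrm{KL}(\mathbb Q_u,\mathbb Q_0)\leqslant Cn\|u\|^4$.

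Let $\mathcal U$ be a set of unit vectors supported on the first $q'$ coordinates, with pairwise inner products in $[-1/2,1/2]$. For the first claim, take the $q'$ canonical vectors. For the second, take a spherical packing with $cq\leqslant\ln|\mathcal U|\leqslant q$.

Draw $v_0$ uniformly from $\mathcal U$ and set $u=\omega v_0$, where $\omega^2:=c_2\sqrt{\ln|\mathcal U|/n}$. For small $c_2$, we have $\omega\leqslant1$ and $\mathrm{KL}\leqslant\frac14\ln|\mathcal U|$. By Fano's inequality, any estimator of $v_0$ is wrong with probability at least $2/3$ for large $n$.

By the formula for $\partial_vB_i$, Lemma 3(iii) and (A.2), we have $v^\top\Theta v=\chi\,\omega^2(v^\top v_0)^2$ for all $v\in\mathcal U$, where $\chi\geqslant c$ with probability tending to one. Estimating these numbers within $c\omega^2/4$ would identify $v_0$ as their maximizer. Both claims follow. □

## Appendix C. Proofs for unknown covariate laws

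**Proof of Corollary 6.** After the conditioning in the proof of Theorem 1, $\widehat S_{it}$ is a fixed function of $W_{it}$, and (A.1) still holds. By the Cauchy–Schwarz inequality, each $\mathbb E[u^\top Y_{it}u]$ moves by at most $C\epsilon_n$. The rest of that proof is unchanged.

In the Gaussian case, fix a unit vector $u\in\mathbb R^{2q}$. By Davydov's inequality, the Gaussian vector $(u^\top W_{it})_{i,t}$ has a covariance matrix of bounded operator norm. For $1\leqslant x\leqslant NT$, its sample mean and variance over either half are thus within $C\sqrt{x/(NT)}$ of their targets, with probability at least $1-Ce^{-x}$. This follows from the Gaussian tail bound and the Hanson–Wright inequality.

Take $x=Cq$ and a union bound over a $1/4$-net of the sphere with at most $9^{2q}$ points. This gives $\|\widehat\mu-\mu\|+\|\widehat\Omega-\Omega\|\leqslant C\sqrt{q/(NT)}$ with probability tending to one. Finally, $u^\top S_{it}v$ is a product of two linear forms in $W_{it}-\mu$, minus a constant. It is therefore locally Lipschitz in $(\mu,\Omega)$ as an element of $L^{12}$, with a constant free of $q$. □

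**Proof of Theorem 7.** *(a)* For each $j$, choose $O(n)$ nested half-lines, open or closed, such that every $(-\infty,a]$ lies between two of them whose probabilities differ by at most $1/n$. Let $\mathbf 1_Q$ be the indicator that $(Z_{i,t-1,j},Z_{itj})$ lies in a product $Q$ of two of these half-lines.

Condition as in the proof of Theorem 1, and apply Lemma 2 with $x=C\ln(nq)$ to $\mathbf 1_Q$ and to $(\widehat w_{it}X_{i,t-1}X_{it})^\pm\mathbf 1_Q$. A union bound controls all $O(qn^2)$ averages at the rate $\sqrt{\ln(nq)/n}$.

These averages are monotone in $Q$. By the Cauchy–Schwarz inequality, their expectations change by $O(n^{-1/2})$ within a bracket. The bound therefore holds for all $(a,b)$, and also for $\bar y$. Finally, $\mathbb E\mathbf 1_Q$ does not depend on $(i,t)$, and Assumption 1 removes the errors from the covariances. This proves (a).

*(b)* If $j$ is irrelevant, the loadings are independent of the $j$-th covariate process, so $\tau_j=0$.

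Conversely, work on (A.2) and suppose $\tau_j=0$. Let $\mathcal P$ be the transition operator of the other coordinates. As a tensor product of operators $e^{-\mathcal A}$, it is self-adjoint, nonnegative and injective. By independence, the conditional expectation of $\Lambda_i(Z_{i0})^\top\widehat A_i\Lambda_i(Z_{i1})$ given $(Z_{i0j},Z_{i1j})=(x,x')$, averaged over $\mathcal I$, is

$$\Psi(x,x'):=\frac1{|\mathcal I|}\sum_{i\in\mathcal I}\big\langle\Lambda_i(x,\cdot),\ \widehat A_i\,\mathcal P\Lambda_i(x',\cdot)\big\rangle .$$

Since $\tau_j=0$, the function $\Psi$ is almost surely constant under the law of the pair. By domination, it is also constant under $\pi\otimes\pi$, where $\pi$ is the law of $Z_{i0j}$.

For a bounded $\phi$ with $\int\phi\,d\pi=0$, set $\Lambda_i^\phi:=\int\phi(x)\Lambda_i(x,\cdot)\,d\pi(x)$. Integrating $\Psi$ against $\phi(x)\phi(x')$ gives $\sum_i\langle\Lambda_i^\phi,\widehat A_i\mathcal P\Lambda_i^\phi\rangle=0$. By (A.2), each term is at least $c\|\mathcal P^{1/2}\Lambda_i^\phi\|_2^2$. Hence $\Lambda_i^\phi=0$ for every $i\in\mathcal I$ and every such $\phi$. Each $\Lambda_i$ is then almost everywhere free of $z_j$.

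*(c)* In the benchmark, the $j$-th diagonal entry of $S_{it}$ is $s(Z_{i,t-1,j},Z_{itj})$, for a fixed quadratic polynomial $s$ with mean zero. By Lemma 1,

$$\Theta_{jj}=\frac1N\sum_i\widehat A_i\operatorname{Cov}\big(B_i(Z_{i0})B_i(Z_{i1}),\ s(Z_{i0j},Z_{i1j})\big).$$

Let $s_R$ be $s$ with both arguments clipped to $[-R,R]$, where $R^2:=8\ln n$. Then $\|s-s_R\|_2\leqslant Ce^{-R^2/8}=C/n$. By the fundamental theorem of calculus, $s_R$ is a constant plus a signed mixture of indicators $\mathbf 1(x\leqslant a,x'\leqslant b)$, with $a,b\leqslant+\infty$ and total mass at most $CR^2$. Consequently,

$$\Theta_{jj}\leqslant C\tau_j\ln n+C/n .$$

For fixed $\rho$, eventually $\varrho=\rho$ and $\theta_j=\Theta_{jj}$. By (B.1), $D(e_j)\geqslant(1+\eta)\kappa_n$ therefore implies $\tau_j\geqslant n^{-1/2+\epsilon/4}$ for large $n$. The cutoff $\ln(nq)/\sqrt n$ is of smaller order than this, and it dominates the error in (a). Irrelevant covariates have $\tau_j=0$, and all bounds are uniform over $\mathcal B$. □
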